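# Kernel-based Fairness Repair: The Accuracy Cost of Driving $\mathrm{EO}_k$ to Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Huo measure the unfairness of a representation in $\mathbb R^d$ by a single maximum mean discrepancy, $\mathrm{EO}_k$. We ask what it costs to post-process a representation with $\mathrm{EO}_k=\varepsilon$ into one with $\mathrm{EO}_k=0$, without seeing an individual's label. The cost measures the largest changes in the groupwise error rates of predictors in the kernel's unit ball, and it is always at least $\varepsilon$.

For Matérn kernels of Sobolev order $r\le2$, stopped random walks show that the optimal cost is at most $2\varepsilon$ for every distribution. This threshold is sharp. The worst-case cost has order $\varepsilon^{2/r}$ when $r>2$, and order $1/\log(1/\varepsilon)$ for the Gaussian kernel. Deterministic repairs computed from the two group distributions, including the Wasserstein barycenter repair, can cost order $\varepsilon^{1/r}$. In dimension $d\ge4$, no kernel satisfying a mild richness condition has linear cost. We also identify the Matérn kernels for which $\mathrm{EO}_k$ is an exact penalty with a data-independent multiplier.

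## 1 Introduction

Fair representation learning replaces an input $X$ by a representation $Z\in\mathbb R^d$. The representation should remain useful for a target $Y\in\{0,1\}$ while limiting dependence on a sensitive attribute $S\in\{0,1\}$. Training with a penalty typically makes a fairness statistic small but leaves it positive. We study the remaining step, from small to zero.

**The Statistic $\mathrm{EO}_k$.** Let $P_s^y$ be the law of $Z$ given $S=s$ and $Y=y$, and put $w_y=\Pr(Y=y\mid S=0)$. Let $k$ be a kernel with $\sup_z k(z,z)\le\nu$ and reproducing kernel Hilbert space $\mathcal H_k$. For a finite signed measure $\mu$, write
$$\|\mu\|_k=\sup_{\|g\|_{\mathcal H_k}\le1}\Big|\int g\,d\mu\Big|.$$
Ni and Huo [1] define
$$\mathrm{EO}_k=\|\bar P_0-\bar P_1\|_k,\qquad \bar P_s=w_0P_s^0+w_1P_s^1 .$$
They measure accuracy using predictions $\widehat Y\sim\mathrm{Bernoulli}(h(Z))$, with $h$ in
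$$\mathcal H=\{(1+g)/2:\ \|g\|_{\mathcal H_k}\le\nu^{-1/2}\}.$$

**What the Value Zero Gives.** A small value of $\mathrm{EO}_k$ constrains the predictors in $\mathcal H$. For a characteristic kernel, the value zero constrains every measurable predictor: its signed false-positive and true-positive gaps, weighted by $w_0$ and $w_1$, sum to zero. When $Y$ and $S$ are independent, this is exact demographic parity for all downstream models.

Up to the choice of weights, this is the ideal distribution independence criterion discussed by Makar and D'Amour [2]. As they note, it is weaker than separation. For example, $Z=Y\oplus S$ has $\mathrm{EO}_k=0$ when $Y$ and $S$ are independent fair bits. Throughout, *exactly fair* means $\mathrm{EO}_k=0$.

**The Question.** Fairness and accuracy are measured in the same norm in [1], so there is an exchange rate between them. Can every representation with $\mathrm{EO}_k=\varepsilon$ be made exactly fair while all predictors in $\mathcal H$ keep their error rates up to $O(\varepsilon)$?

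### 1.1 Main Contribution: The Sharp Cost of Exact Fairness

**Optimal Rates.** The answer depends on the smoothness of the kernel (Theorems 2.2 and 2.3).

| Kernel on $\mathbb R^d$ | Optimal repair cost |
|---|---|
| Matérn, $d/2<r\le2$ | between $\varepsilon$ and $2\varepsilon$ for every distribution |
| Matérn, $r>\max\{2,d/2\}$ | $\Theta(\varepsilon^{2/r})$ in the worst case |
| Gaussian | $\Theta(1/\log(1/\varepsilon))$ in the worst case |

The Laplacian kernel $e^{-|z-z'|}$ has $r=(d+1)/2$. Its cost is therefore linear exactly when $d\le3$.

**Repair by Noise.** The optimal rates are attained by letting each group perform a random walk, stopped so that the two mixtures arrive at the same law. Randomization is essential: deterministic maps chosen from the two mixtures can cost $\varepsilon^{1/r}$ (Proposition 2.4). For the Laplacian kernel in $\mathbb R^3$, the comparison is $2\varepsilon$ against order $\sqrt\varepsilon$.

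**A Dimension Barrier.** For every kernel in a broad class, the worst-case cost is of larger order than $\varepsilon^{4/d}$ (Theorem 2.6). Thus $\mathrm{EO}_k$ is easy to estimate in high dimension, but removing a small residual value can be expensive.

### 1.2 Related Works: Repair, Kernel Trade-offs and Stopping Rules

**Kernel Trade-offs.** Ni and Huo [1] bound demographic disparity from below in terms of $\mathrm{EO}_k$ and predictive signal. Smola and Smola [3] give a frontier between independence, separation and signal in the same embeddings. They trace it by replacing the features with a constant at random, which shrinks disparity and signal by the same factor. Neither result bounds the loss incurred in making a given, nearly fair representation exactly fair.

**Data Repair.** Standard repairs move the groups to a Wasserstein barycenter [4, 5] or a total variation barycenter [6]. Their guarantees are stated in those stronger distances. Vayer and Gribonval [7] show that an inequality $W_p\le C\,\mathrm{MMD}^{\gamma}$, valid for all laws on a ball, requires $\gamma\le2/d$. For $d\ge4$ our repair attains exponents arbitrarily close to $4/d$. For a single regression score, the price of demographic parity is a squared Wasserstein distance [8, 9]. We use the elementary half of that argument in Corollary 2.7.

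**Stopping Rules.** Our construction uses classical ideas:

- the description of stopped laws by their potentials, due to Rost [10];
- coupling by randomized stopping times, as in Greven [11];
- the local stopping rule of Lovász and Winkler [12].

Bołbotowski and Bouchitté [13] prove a related duality. They identify the second-order Zolotarev distance with the least quadratic cost of moving two laws to a common law by martingales. Our contribution is to bound the displacement of all subpopulations simultaneously by one maximum mean discrepancy, and to show that the resulting rates are optimal among all repairs.

## 2 Main Theoretical Results

Section 2.1 defines repairs and their cost. Section 2.2 gives the upper and lower bounds, and Section 2.3 applies them to penalized learning.

We fix a law of $(Y,S)$ with full support. Constants $c,C>0$ may depend on this law, on $d$ and on $k$, but not on the representation.

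### 2.1 Repairs and Their Cost

The Matérn kernel of order $r>d/2$ is
$$k(z,z')=(2\pi)^{-d}\int e^{i\xi\cdot(z-z')}(1+|\xi|^2)^{-r}\,d\xi .$$
Its space $\mathcal H_k$ is the Sobolev space $H^r(\mathbb R^d)$. The Gaussian kernel is $e^{-|z-z'|^2/2}$. Other bandwidths and normalizations follow by rescaling.

**Definition 2.1 (Repair).** A *repair* is a pair $T=(T_0,T_1)$ of Markov kernels on $\mathbb R^d$ with $\bar P_0T_0=\bar P_1T_1$. Define
$$\operatorname{cost}(T)=\sum_{s,y}w_y\,\|P_s^yT_s-P_s^y\|_k,\qquad \operatorname{Rep}_k=\inf_T\operatorname{cost}(T).$$
Let $\omega_k(\varepsilon)$ be the supremum of $\operatorname{Rep}_k$ over all laws $(P_s^y)$ with $\mathrm{EO}_k\le\varepsilon$.

The repaired representation $Z'\sim T_S(Z,\cdot)$ is exactly fair, and drawing it does not use $Y$. The largest change in $\Pr(\widehat Y=1\mid Y=y,S=s)$ over $h\in\mathcal H$ equals $(2\sqrt\nu)^{-1}\|P_s^yT_s-P_s^y\|_k$. The triangle inequality gives
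$$\operatorname{Rep}_k\ge\mathrm{EO}_k. \tag{1}$$

Access to $S$ is necessary. If $Z$ takes two values and $\bar P_0\ne\bar P_1$, then a repair with $T_0=T_1$ must treat the two values identically. It erases $Z$, however small $\mathrm{EO}_k$ is.

### 2.2 Accuracy-Fairness Exchange Rate

For rough kernels, (1) can be reversed for every distribution.

**Theorem 2.2 (Linear Repair).** *Let $k$ be Matérn with $d/2<r\le2$, and let $\delta>0$. There is a repair, depending only on $\bar P_0,\bar P_1,r$ and $\delta$, such that for all finite decompositions $\bar P_s=\sum_j\mu_{s,j}$ into nonnegative measures,*
$$\Big(\sum_{s,j}\|\mu_{s,j}T_s-\mu_{s,j}\|_k^2\Big)^{1/2}\le\mathrm{EO}_k+\delta .$$
*In particular,*
$$\mathrm{EO}_k\le\operatorname{Rep}_k\le2\,\mathrm{EO}_k .$$

The proof is in Appendix 4.2. It needs no density, moment or support assumption.

The repair is chosen before the decomposition. When $Y$ and $S$ are independent, $\bar P_s$ is simply the law of $Z$ in group $s$. One repair, computed without labels, then serves every downstream task at once.

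**Theorem 2.3 (Sharp Rates).** *As $\varepsilon\to0$,*
$$\omega_k(\varepsilon)\asymp
\begin{cases}
\varepsilon^{\min\{1,\,2/r\}}&\text{for the Matérn kernel of order } r,\\[2pt]
1/\log(1/\varepsilon)&\text{for the Gaussian kernel.}
\end{cases}$$

The proof is in Appendices 4.3 and 4.4. The threshold $r=2$ is the order of the generator of Brownian motion. The walks used at $r=2$ remain rate-optimal for all smoother Matérn kernels and for the Gaussian kernel.

**Proposition 2.4 (Deterministic Repairs).** *Let $k$ be Matérn of order $r$. For every small $\varepsilon>0$ there are mixtures $\bar P_0,\bar P_1$, with smooth compactly supported densities and $\mathrm{EO}_k\le\varepsilon$, that have the following property. Every deterministic repair of them costs at least $c\,\varepsilon^{1/r}$ for some class-conditional laws with these mixtures.*

The proof is in Appendix 4.5. Transport to the quadratic Wasserstein barycenter of these mixtures is deterministic and depends only on the mixtures. It is therefore polynomially suboptimal whenever $r>1$.

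We next ask whether another kernel can restore linear cost in higher dimension.

**Assumption 2.5.** The kernel $k$ is bounded and continuous. There is a map $\Phi=(\phi_1,\dots,\phi_d):\mathbb R^d\to\mathbb R^d$, injective on some nonempty open set, such that all $\phi_i$ and $\phi_i\phi_j$ lie in $\mathcal H_k$.

This holds for every continuous translation-invariant kernel whose spectral density is bounded below by a positive constant near the origin. Indeed, take $\Phi(z)=z\psi(z)$, where $\psi$ is a real Schwartz function with $\psi(0)=1$ and sufficiently small Fourier support. The assumption thus covers the Gaussian, Matérn, product Laplacian and inverse multiquadric kernels.

**Theorem 2.6 (Dimension Barrier).** *Under Assumption 2.5,*
$$\lim_{\varepsilon\to0}\ \omega_k(\varepsilon)/\varepsilon^{4/d}=\infty .$$

The proof is in Appendix 4.6. Together with Theorem 2.2, this shows that the class contains a kernel with linear repair cost if and only if $d\le3$. For $d\ge4$, Matérn kernels with $r\downarrow d/2$ approach the exponent $4/d$, and no kernel in the class attains it.

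### 2.3 Consequences for Penalized Learning

The repair cost keeps the predictors fixed. For $r>2$, the same worst-case rate remains when both encoder and predictor may be retrained.

For a law of $(X,Y,S)$, define
$$L(\varepsilon)=\inf\big\{\mathbb E(Y-h(Z))^2:\ h\in\mathcal H,\ \mathrm{EO}_k\le\varepsilon\big\},$$
where $Z$ ranges over randomized encodings of $(X,S)$.

**Corollary 2.7 (Price of Exact Fairness).** *Let $k$ be Matérn of order $r$.*

1. *For every data law and every $\varepsilon\ge0$, we have $L(0)\le L(\varepsilon)+C\varepsilon^{\min\{1,2/r\}}$.*
2. *Let $r>2$ and let $(Y,S)$ be uniform. For every small $\varepsilon>0$, there is a data law on which every measurable predictor, applied to any exactly fair representation, has risk at least $L(\varepsilon)+c\,\varepsilon^{2/r}$.*

The proof is in Appendix 4.7.

Consider the population objective $\mathbb E(Y-h(Z))^2+\lambda\,\mathrm{EO}_k$, with the penalty unsquared. For $r\le2$ and $\lambda>C$, part 1 shows that its infimum is $L(0)$ and that every minimizer is exactly fair. For $r>2$ and any fixed $\lambda$, part 2 gives data on which its infimum is strictly below $L(0)$.

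## 3 Conclusion

For Matérn kernels of order at most two, $\mathrm{EO}_k$ equals the accuracy cost of exact fairness up to a factor of two. Smoother Matérn kernels and the Gaussian kernel can understate that cost, by the amounts determined above. From dimension four on, every kernel satisfying Assumption 2.5 can understate it by an unbounded factor.

These are population results. The repair uses the two mixture laws and the sensitive attribute, and it enforces $\mathrm{EO}_k=0$ rather than full separation. We have not determined whether the factor two is optimal, or how well the repair can be learned from samples.

## 4 Appendix

We first construct the stopped walk, and then prove the results in the order stated. We write $\hat\mu(\xi)=\int e^{-i\xi\cdot z}\,d\mu(z)$ and $\mu g=\int g\,d\mu$. The variation measure of $\mu$ is $|\mu|$, and $\sigma=\bar P_0-\bar P_1$.

### 4.1 Preliminary: The Stopped Walk

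Fix $a\in(0,2]$. Let $A=(1-\Delta)^{a/2}$, with symbol $m(\xi)=(1+|\xi|^2)^{a/2}$.

For $\alpha\ge0$, the function $t\mapsto(\alpha+(1+t)^{a/2})^{-1}$ is completely monotone, being the reciprocal of a positive Bernstein function. This is where $a\le2$ is needed. It also vanishes at infinity, so by Bernstein's theorem it is a positive mixture of the functions $e^{-\tau t}$ with $\tau>0$. Hence
$$\hat G_\alpha=\frac1{\alpha+m}$$
defines a positive mixture $G_\alpha$ of centered Gaussian densities, with total mass $1/(1+\alpha)$.

For $\alpha>0$, put
$$K=\alpha G_\alpha,\qquad q=\int K=\frac{\alpha}{1+\alpha},\qquad u=G_0*\sigma .$$
Then
$$1-\hat K=m\,\hat G_\alpha. \tag{2}$$

**Lemma 4.1.** *For every $\alpha>0$ and every probability measure $\Lambda$, there is a repair with the following property. For all finite decompositions $\bar P_s=\sum_j\mu_{s,j}$ into nonnegative measures,*
$$\mu_{s,j}T_s-\mu_{s,j}=-(V_{s,j}-K*V_{s,j})+b_{s,j}\Lambda, \tag{3}$$
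*where the $V_{s,j}$ are finite nonnegative measures, $b_{s,j}\ge0$, and $\sum_{s,j}b_{s,j}\le2$. The nonnegative functions $v_{s,j}=G_\alpha*V_{s,j}$ satisfy*
$$\sum_{s,j}v_{s,j}\le G_\alpha*|\sigma|+K*|u|\quad\text{a.e.} \tag{4}$$

*Proof.* **The common law.** Consider the finite measures
$$U_s=\bar P_s+\alpha\,G_0*\bar P_s .$$
Taking Fourier transforms shows that $U_s=\bar P_s+K*U_s$.

Let $M=U_0\wedge U_1$ be the largest measure below both. For each $s$ we have $K*M\le K*U_s\le U_s$, so $K*M\le M$. Therefore
$$R=M-K*M,\qquad V_s=U_s-M$$
are nonnegative, and
$$\bar P_s+K*V_s=V_s+R. \tag{5}$$

**The walk.** Let $\theta_s:\mathbb R^d\to[0,1]$ be a Borel version of $dV_s/d(V_s+R)$. An individual of group $s$ at position $z$ does one of three things:

- with probability $1-\theta_s(z)$, it stops and outputs $z$;
- with probability $q\,\theta_s(z)$, it takes a step with density $K/q$ and repeats the procedure;
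- with probability $(1-q)\theta_s(z)$, it stops and outputs a fresh draw from $\Lambda$.

Since $q<1$, the procedure terminates almost surely. Let $T_s(z,\cdot)$ be the law of its output when started at $z$.

**The output law.** Start the walk from a finite nonnegative measure $\mu$. Let $V_\mu(E)$ be the expected number of visits to $E$ at which the second or third option is taken. Then $V_\mu$ is finite, nonnegative and additive in $\mu$, and
$$V_\mu=\theta_s\,(\mu+K*V_\mu).$$
As a function of $V_\mu$, the right side is a $q$-contraction in total variation. The finite solution is therefore unique, and (5) gives $V_{\bar P_s}=V_s$.

Let $b_\mu\le\mu(\mathbb R^d)$ be the mass that ends with the third option. Then
$$\mu T_s=(1-\theta_s)(\mu+K*V_\mu)+b_\mu\Lambda=\mu+K*V_\mu-V_\mu+b_\mu\Lambda .$$
This proves (3). For $\mu=\bar P_s$, equation (5) and conservation of mass give
$$\bar P_sT_s=R+(1-R(\mathbb R^d))\Lambda .$$
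The right side does not depend on $s$, so $T$ is a repair.

Finally, by additivity,
$$\sum_{s,j}V_{s,j}=V_0+V_1=|U_0-U_1|\le|\sigma|+\alpha|u|\,dz .$$
Convolving with $G_\alpha$ proves (4). ∎

Below, $\Lambda$ is a centered isotropic Gaussian law with large variance. For the Matérn and Gaussian kernels, dominated convergence in the Fourier domain shows that $\|\Lambda\|_k\to0$ as the variance grows.

### 4.2 Proof of Theorem 2.2

Apply Lemma 4.1 with $a=r$. For this kernel,
$$\|\mu\|_k^2=(2\pi)^{-d}\int|\hat\mu|^2m^{-2}\,d\xi .$$
Plancherel's theorem and (2) give
$$\|u\|_2=\mathrm{EO}_k,\qquad \|V_{s,j}-K*V_{s,j}\|_k=\|v_{s,j}\|_2 .$$

The functions $v_{s,j}$ are nonnegative, so $\sum v_{s,j}^2\le(\sum v_{s,j})^2$ pointwise. By (3), (4) and Young's inequality,
$$
\begin{aligned}
\Big(\sum_{s,j}\|\mu_{s,j}T_s-\mu_{s,j}\|_k^2\Big)^{1/2}
&\le\Big\|\sum_{s,j}v_{s,j}\Big\|_2+2\|\Lambda\|_k\\
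&\le\mathrm{EO}_k+2\|G_\alpha\|_2+2\|\Lambda\|_k .
\end{aligned}
$$
Since $r>d/2$, we have $1/m\in L^2$, so $\|G_\alpha\|_2\to0$ as $\alpha\to\infty$. Choose $\alpha$ and $\Lambda$ so that the last two terms sum to at most $\delta$.

Now take $\mu_{s,y}=w_yP_s^y$. Cauchy-Schwarz over the four pairs $(s,y)$ gives $\operatorname{cost}(T)\le2(\mathrm{EO}_k+\delta)$. Let $\delta\to0$ and combine with (1). ∎

### 4.3 Proof of Theorem 2.3: Upper Bounds

Theorem 2.2 covers $r\le2$. In the remaining cases, apply Lemma 4.1 with $a=2$, so that $A=1-\Delta$. Suppose $\mathrm{EO}_k\le\varepsilon\le1/e$ and $\|g\|_{\mathcal H_k}\le1$.

**Step 1: Integrability of $Ag$.** In the Matérn case, the inequalities $r>2$ and $2r>d$ imply
$$\frac1r>\frac12-\frac{r-2}{d}.$$
The Sobolev embedding theorem therefore gives $H^{r-2}\subset L^p$ for some finite $p>r$. In the Gaussian case, $\mathcal H_k$ embeds in every Sobolev space, and we take $p=\infty$. In both cases $p>d/2$ and
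$$\|Ag\|_2+\|Ag\|_p\le C .$$

Let $p'$ be the conjugate exponent. Writing $G_\alpha$ as the Laplace transform of the heat kernel gives
$$\|G_\alpha\|_{p'}\le C\int_0^\infty e^{-(1+\alpha)t}\,t^{-d/(2p)}\,dt\longrightarrow0\qquad(\alpha\to\infty).$$

By (2), $g-K*g=G_\alpha*Ag$. This holds everywhere, since both sides are continuous. Put $F=K*|Ag|$, so that $\|F\|_2+\|F\|_p\le C$ uniformly in $\alpha$. Using (3), (4) and the symmetry of $G_\alpha$, we obtain
$$
\begin{aligned}
|(\mu_{s,j}T_s-\mu_{s,j})g|
&\le\int v_{s,j}|Ag|+2\|\Lambda\|_k\\
&\le\int|u|F+C\|G_\alpha\|_{p'}+2\|\Lambda\|_k .
\end{aligned}\tag{6}
$$
The last two terms can be made arbitrarily small, uniformly in $g$. It remains to bound $\int|u|F$.

**Step 2: A frequency splitting.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth, even, supported in the unit ball and equal to one near the origin. For $N\ge1$, define $u_N$ by $\hat u_N(\xi)=\chi(\xi/N)\hat u(\xi)$.

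Consider
$$J(\xi)=\frac{1-\chi(\xi)}{|\xi|^2}
=(1-\chi(\xi))\int_0^1e^{-t|\xi|^2}dt+\frac{(1-\chi(\xi))e^{-|\xi|^2}}{|\xi|^2}.$$
The first summand is a product of Fourier transforms of finite measures, and the second is a Schwartz function. So $J$ is the Fourier transform of a finite measure. Since $|\xi|^2\hat u=\hat\sigma-\hat u$,
$$\hat u-\hat u_N=N^{-2}J(\xi/N)\,(\hat\sigma-\hat u).$$
The measure $\sigma-u\,dz$ has total variation at most $4$. Hence $\|u-u_N\|_1\le CN^{-2}$, and for nonnegative $f\in L^2\cap L^\infty$,
$$\int|u|f\le CN^{-2}\|f\|_\infty+\|u_N\|_2\|f\|_2. \tag{7}$$
By Plancherel's theorem,
$$\|u_N\|_2\le
\begin{cases}
CN^{r-2}\varepsilon&\text{(Matérn)},\\
Ce^{N^2/4}\varepsilon&\text{(Gaussian)}.
\end{cases}$$

**Step 3: Choice of frequency.** In the Gaussian case, take $f=F$ and $N^2=2\log(1/\varepsilon)$ in (7). This gives $\int|u|F\le C/\log(1/\varepsilon)$.

In the Matérn case, write $F=\sum_{i\ge0}F_i$, where
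$$F_0=F\mathbf 1\{F\le1\},\qquad F_i=F\mathbf 1\{2^{i-1}<F\le2^i\}\quad(i\ge1).$$
Then $\|F_i\|_\infty\le2^i$ and $\|F_i\|_2\le C2^{i(1-p/2)}$. Apply (7) to $F_i$ with $N=(2^{ip/2}/\varepsilon)^{1/r}$. Both terms are at most $C2^{i(1-p/r)}\varepsilon^{2/r}$. Since $p>r$, summing over $i$ gives $\int|u|F\le C\varepsilon^{2/r}$.

Finally, take the supremum over $g$ in (6) and sum over the four measures $w_yP_s^y$. ∎

### 4.4 Proof of Theorem 2.3: Lower Bounds

Every sufficiently small value of $\mathrm{EO}_k$ is attained by laws on two points, so (1) settles $r\le2$. For the other cases we need a lemma.

Fix $0<\kappa\le\min(w_0,w_1)/2$. Given probability measures $Q_0,Q_1$ and measurable functions $\psi_s:\mathbb R^d\to[-1,1]$, define
$$\eta_s=w_1+\kappa(\psi_s-Q_s\psi_s),\qquad w_1P_s^1=\eta_sQ_s,\qquad w_0P_s^0=(1-\eta_s)Q_s. \tag{8}$$
Since $0\le\eta_s\le1$ and $Q_s\eta_s=w_1$, the $P_s^y$ are probability measures, and $\bar P_s=Q_s$. We write $W_1$ for the Wasserstein distance on $\mathbb R$, and $\phi_\#Q$ for the image of $Q$ under $\phi$.

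**Lemma 4.2.** *Suppose that $|\phi|\le1$ and that $\phi$ and $\phi^2$ have $\mathcal H_k$-norm at most $B$. For the laws (8) with $\psi_0=\psi_1=\phi$,*
$$\operatorname{Rep}_k\ge\frac{W_1(\phi_\#Q_0,\phi_\#Q_1)^2}{2B(3+4/\kappa)} .$$

*Proof.* Fix a repair, and let $C_s$ be the part of its cost that comes from group $s$. Draw $Z\sim Q_s$ and $Z'\sim T_s(Z,\cdot)$, and put $D_s=\phi(Z')-\phi(Z)$.

By the definition of the cost, each of
$$|\mathbb ED_s|,\qquad|\mathbb E[\eta_s(Z)D_s]|,\qquad|\mathbb E[\phi(Z')^2-\phi(Z)^2]|$$
is at most $BC_s$. Since $\psi_s=(\eta_s-w_1)/\kappa+Q_s\psi_s$, it follows, for any choice of $\psi_s$ in (8), that
$$|\mathbb E[\psi_s(Z)D_s]|\le(1+2/\kappa)BC_s. \tag{9}$$
With $\psi_s=\phi$, this gives
$$\mathbb ED_s^2=\mathbb E[\phi(Z')^2-\phi(Z)^2]-2\,\mathbb E[\phi(Z)D_s]\le(3+4/\kappa)BC_s .$$
The variable $\phi(Z')$ has the same law for both groups. Therefore
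$$W_1(\phi_\#Q_0,\phi_\#Q_1)\le\mathbb E|D_0|+\mathbb E|D_1|. \tag{10}$$
Squaring and applying Cauchy-Schwarz proves the lemma. ∎

**Matérn kernels.** Let $\rho$ be a smooth even probability density supported in $\{|z|\le1/2\}$. Choose $\phi\in C_c^\infty$ with $|\phi|\le1$ and $\phi(z)=z_1$ on that ball. Put
$$Q_s=\big(1+(-1)^s\sin(Nz_1)\big)\rho(z)\,dz. \tag{11}$$
These are probability measures because $\rho$ is even.

Testing with the 1-Lipschitz function $t\mapsto\sin(Nt)/N$ gives, for large $N$,
$$W_1(\phi_\#Q_0,\phi_\#Q_1)\ge\frac2N\int\sin^2(Nz_1)\rho(z)\,dz\ge\frac1{2N}. \tag{12}$$

On the other hand, $|\hat\sigma(\xi)|\le|\hat\rho(\xi-Ne_1)|+|\hat\rho(\xi+Ne_1)|$. The inequality
$$1+N^2\le2(1+|\xi|^2)(1+|\xi\pm Ne_1|^2)$$
then yields $\mathrm{EO}_k\le CN^{-r}\|\rho\|_{H^r}$. Take $N$ to be a sufficiently large constant multiple of $\varepsilon^{-1/r}$. Then $\mathrm{EO}_k\le\varepsilon$, and Lemma 4.2 gives $\operatorname{Rep}_k\ge c\,\varepsilon^{2/r}$.

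**The Gaussian kernel.** Let $\phi(z)=z_1e^{-|z|^2/4}$, so that $|\phi|\le1$. The Fourier transforms of $\phi$ and $\phi^2$ are square integrable against $e^{|\xi|^2/2}$, so both functions lie in $\mathcal H_k$.

Let $\rho$ now be the $\mathcal N(0,1/16)$ density on $\mathbb R$. Let $Q_s$ be the law of $te_1$ when $t$ has density $(1+(-1)^s\sin Nt)\rho(t)$. Then
$$\mathrm{EO}_k^2\le C\int_{\mathbb R} e^{-(\xi-N)^2/16}\,e^{-\xi^2/2}\,d\xi\le Ce^{-cN^2}.$$

On $[-1,1]$, the function $t\mapsto\phi(te_1)$ has derivative at least $1/3$. Its inverse on that interval extends to a 3-Lipschitz function $\ell$ on $\mathbb R$. The $\rho$-mass outside $[-1,1]$ is at most $1/16$. Testing with $x\mapsto\sin(N\ell(x))/(3N)$ gives, for large $N$,
$$W_1(\phi_\#Q_0,\phi_\#Q_1)\ge\frac2{3N}\Big(\int\sin^2(Nt)\rho(t)\,dt-\frac18\Big)\ge\frac1{6N}.$$
Take $N^2$ to be a sufficiently large constant multiple of $\log(1/\varepsilon)$, and apply Lemma 4.2. ∎

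### 4.5 Proof of Proposition 2.4

Use the mixtures (11), with $\phi$ and $N\asymp\varepsilon^{-1/r}$ as chosen there. Given a deterministic repair $(f_0,f_1)$, define the labels by (8) with
$$\psi_s=\operatorname{sign}(\phi\circ f_s-\phi).$$
Then (9) reads $\mathbb E|D_s|\le(1+2/\kappa)BC_s$. By (10) and (12), the cost $C_0+C_1$ is at least $c/N$. ∎

### 4.6 Proof of Theorem 2.6

The functions in $\mathcal H_k$ are bounded and continuous, so we may rescale $\Phi$ to have $|\Phi|\le1$. By invariance of domain, $\Phi$ has a continuous right inverse $\Psi$ on some ball centered at a point $x_0$. Let $\rho$ be a smooth even probability density with compact support such that $x_0+\operatorname{supp}\rho$ lies in this ball.

For $\xi\ne0$, let $Q_s^\xi$ be the law of $\Psi(x_0+x)$ when $x$ has density $(1+(-1)^s\sin(\xi\cdot x))\rho(x)$. Put $\phi=\xi\cdot\Phi/|\xi|$. Assumption 2.5 bounds the norms of $\phi$ and $\phi^2$ uniformly in $\xi$.

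Under $Q_s^\xi$, the value of $\phi$ is $\xi\cdot(x_0+x)/|\xi|$. The argument for (12), with a translated test function, gives $W_1\ge1/(2|\xi|)$ for large $|\xi|$. Lemma 4.2 therefore supplies class-conditional laws with these mixtures and with
$$\operatorname{Rep}_k\ge c\,|\xi|^{-2}.$$

For these laws, $\mathrm{EO}_k$ equals
$$e(\xi)=2\,\Big\|\int\sin(\xi\cdot x)\,\rho(x)\,k\big(\cdot,\Psi(x_0+x)\big)\,dx\Big\|_{\mathcal H_k}.$$
The $\mathcal H_k$-valued function $x\mapsto\rho(x)k(\cdot,\Psi(x_0+x))$ is continuous with compact support. Plancherel's theorem, applied coordinatewise in an orthonormal basis, gives $\int e(\xi)^2\,d\xi<\infty$. Hence
$$\inf_{N\le|\xi|\le2N}e(\xi)=o(N^{-d/2}).$$

Fix $t>0$ and put $N=t\,\varepsilon^{-2/d}$. For all sufficiently small $\varepsilon$, this annulus contains a point $\xi$ with $e(\xi)\le\varepsilon$. Thus
$$\omega_k(\varepsilon)\ge c\,(2t)^{-2}\varepsilon^{4/d}.$$
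Since $t$ can be arbitrarily small, the theorem follows. ∎

### 4.7 Proof of Corollary 2.7

**Part 1.** Since $r>d/2$, the space $H^r$ is a Banach algebra. For $h\in\mathcal H$ and $y\in\{0,1\}$, the function $(y-h)^2$ is therefore $1/4$ plus an element of $H^r$ of norm at most $C$. It follows that a repair $T$ changes the risk of $h$ by at most $C\operatorname{cost}(T)$.

An encoder followed by a repair is again an encoder. The claim follows from Theorem 2.2 when $r\le2$. When $r>2$, it follows from Theorem 2.3 for small $\varepsilon$, and from $L(0)\le1$ otherwise.

**Part 2.** Let $X$ have the class-conditional laws (8), built from (11) with $\psi_s=\phi$ and $N\asymp\varepsilon^{-1/r}$ as before. Fix $\kappa$ small enough that $h=1/2+\kappa\phi$ lies in $\mathcal H$.

Since $(Y,S)$ is uniform, the law of $X$ in group $s$ is $Q_s$, and $\mathbb E[Y\mid X,S=s]=\eta_s(X)$. Let $L^*$ be the Bayes risk. The evenness of $\rho$ and two integrations by parts give $Q_s\phi=O(N^{-2})$. The encoder $Z=X$ with the predictor $h$ thus shows that
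$$L(\varepsilon)\le L^*+O(N^{-4}).$$

Now let $H$ be any score computed from an exactly fair representation. It has the same law in both groups. By the triangle inequality for $W_1$, Cauchy-Schwarz and (12),
$$
\begin{aligned}
\mathbb E(Y-H)^2-L^*
&=\frac12\sum_s\mathbb E\big[(H-\eta_s(X))^2\mid S=s\big]\\
&\ge\frac14\,W_1\big((\eta_0)_\#Q_0,(\eta_1)_\#Q_1\big)^2\\
&\ge\frac{\kappa^2}{4}\Big(\frac1{2N}-O(N^{-2})\Big)^2 .
\end{aligned}
$$
For small $\varepsilon$, the risk of $H$ therefore exceeds $L(\varepsilon)$ by at least $cN^{-2}\asymp\varepsilon^{2/r}$. ∎
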